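# Counting the Labelings That a Mahalanobis Metric Can Fit

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask which class labelings can be fitted by thresholding a learned Mahalanobis distance. Linear classifiers realize on the order of $n^d$ labelings of $n$ generic points in $\mathbb R^d$. We prove that for metrics the count stays bounded as $n$ grows, with no margin, norm or distributional assumption. The largest number of partitions into at most $K$ classes that can be fitted exactly on one point set lies between $e^{\Omega(d\min\{K,d\})}$ and $e^{O(d\min\{K,d\}\log dK)}$. The upper exponent has the right order for $K=2$ and for $K\ge d^3$. A list whose size is independent of $n$ also approximates every labeling of sufficiently small empirical risk. It follows that, for a fixed instance distribution with a density and finite second moment, the expected log loss has a minimizer for all but finitely many distributions of $K$ labels. For two overlapping classes with finitely many informative directions, a moment condition and Gaussian noise elsewhere, we find the sharp ratio $d/n$ at which the empirical minimizer ceases to exist. It is the threshold of linear separability. Two example algorithms learn an exactly fitted partition of a known point set with a number of mistakes or queries independent of $n$.

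## 1 Introduction

Nearest neighbor classification and clustering depend on the distance they are given, and many algorithms therefore learn a Mahalanobis distance from labels, e.g., [Xing *et al.*, 2002] and [Weinberger *et al.*, 2006]. Bian and Tao [2011] gave this task a statistical formulation. They threshold the distance, minimize a convex loss over all pairs of a labeled sample, and study consistency under the assumption that the best metric is bounded. Later generalization bounds also restrict or penalize a norm of the metric [Verma and Branson, 2015; Cao *et al.*, 2016]. Without such a restriction, the usual tool is to count sign patterns, as in [Alon *et al.*, 2024]. For $n$ points in $\mathbb R^d$ this gives $n^{O(d^2)}$ patterns. For linear classifiers much more is known: Cover [1965] counted the labelings that can be fitted, and Candès and Sur [2020] determined when the log loss has a minimizer. However, we know of no published counterpart of either theorem for metrics.

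In this paper, we give counterparts of both. The first takes an unexpected form. When the pair labels come from at most $K$ classes, the number of labelings that a metric can fit is bounded in terms of $d$ and $K$ alone. We determine the logarithm of this number, up to renaming the classes, within a factor $O(\log dK)$, and within a constant factor when $K=2$ or $K\ge d^3$. Finiteness also holds for triplet constraints and, in the form of an approximating list, for fits with a few errors. To prove it, we first show that every fit, however narrow, yields a linear rule with relative margin $1/(d+2)$. We then describe this rule by $O(K)$ rounded affine functions, even though the classes may lie at arbitrarily different scales. The closest result of this kind is that of Balcan *et al.* [2008], who showed that the strictly separated clusterings of *one known* similarity are prunings of a tree. Here the metric ranges over the whole positive semidefinite cone.

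We then turn to the boundedness assumption. For a fixed instance distribution with a density and finite second moment, it fails for only finitely many label distributions. For a two-class sample with $d$ proportional to $n$, under a Gaussian noise model, the empirical minimizer of the log loss exists on one side of an explicit threshold and not on the other. The problem is semidefinite, with about $d^2/2$ unknowns and $n^2/2$ dependent pairs, yet the threshold is exactly that of Cover and of Candès and Sur. By comparison, the related problem of fitting an ellipsoid to Gaussian points has its threshold at $n\sim d^2/4$ [Misiakiewicz and Wen, 2026; de la Cerda *et al.*, 2026].

Finally, we develop two example algorithms that learn an exactly fitted partition of a known point set. Earlier algorithms for recovery from same-class queries use a margin condition, and their query bounds grow as $\log n$ [Ashtiani *et al.*, 2016; Bressan *et al.*, 2020; 2021]. Those of Bressan *et al.* allow each class its own metric. For a common metric we remove the dependence on $n$. Our bounds concern the amount of side information, not the running time.

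## 2 Labelings Fitted by a Metric

Throughout, $d\ge1$ and $K\ge2$. A matrix $M\succeq0$ defines the distance
$$\rho(x,x')=\sqrt{(x-x')^TM(x-x')},$$
which may vanish for distinct points.

### 2.1 Empirical Risk

Following [Bian and Tao, 2011], let $r=1$ for a pair with equal labels and $r=-1$ otherwise. The decision function is $f(x,x')=c-\rho^2(x,x')$, and the two risks are
$$\mathcal R(M,c)=\mathbb E\,\ell(rf(x,x')),\qquad \hat{\mathcal R}(M,c)=\frac{2}{n(n-1)}\sum_{i<j}\ell(r_{ij}f(x_i,x_j)).$$
The expectation is over two independent labeled instances. We minimize over the unbounded cone $\mathcal Q=\{M\succeq0,\ c\ge0\}$. The loss is convex and nonincreasing, has $\ell(0)>0$, and satisfies
$$\max(-u,0)\le\ell(u)\le a_0|u|+b_0. \tag{1}$$
Both the log loss $\ln(1+e^{-u})$ and the smoothed hinge loss used by Bian and Tao qualify.

### 2.2 Exact and Approximate Fits

Let $X\subset\mathbb R^d$ have $n$ points, and let $y:X\to\{1,\dots,K\}$ be a labeling. We call $y$, or the partition it induces, *fitted* if there are $M\succeq0$ and $c>0$ such that $\rho^2<c$ within classes and $\rho^2\ge c$ between classes. Let $N(d,K)$ be the supremum, over all finite $X\subset\mathbb R^d$, of the number of fitted partitions with at most $K$ classes.

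We also need a weaker notion. For an integer $t\ge0$, we call $y$ *$t$-separated* if there is $M\succeq0$ with the following property. All but at most $t$ points $x$, called *regular*, have a threshold $c_x>0$ for which at most $t$ points $z\in X$ violate
$$\rho^2(x,z)\le c_x\ \text{ if } y(z)=y(x),\qquad \rho^2(x,z)\ge c_x\ \text{ if } y(z)\ne y(x). \tag{2}$$
A fitted labeling is $0$-separated. So is a labeling that meets all triplet constraints, i.e., one in which each point is strictly closer to every member of its class than to any other point.

**Property 2.1.** *If $\hat{\mathcal R}(M,c)\le\eta\,\ell(0)$ for some $(M,c)\in\mathcal Q$, then $y$ is $t$-separated with $t=\lfloor\sqrt\eta\,n\rfloor$.*

*Proof.* At most $\eta n^2<(t+1)^2$ ordered pairs have $rf\le0$. Hence at most $t$ points are the first member of more than $t$ such pairs. Every other pair satisfies (2) with $c_x=c$. If $c=0$, we increase it slightly, which preserves the inequalities $rf>0$. □

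The next fact is classical. The basis is known as an Auerbach basis or a barycentric spanner [Awerbuch and Kleinberg, 2004].

**Property 2.2.** *Every finite set of vectors contains a basis of its span in which each vector of the set has all coordinates in $[-1,1]$.*

*Proof.* Choose a basis from the set with the largest absolute determinant, and apply Cramer's rule. □

To *peel* a finite set of nonzero vectors is to remove such a basis, then such a basis of what is left, and so on. Ties are broken by a fixed rule, and the removed bases are called *layers*. A vector that survives $j-1$ removals has coordinates in $[-1,1]$ in each of the first $j$ layers. The use of peeling against outliers follows [Agarwal *et al.*, 2008].

## 3 Counting

In this section, we bound the number of labelings. We first extract a margin from (2), then use it to build a short list, and finally show that the length of the list is nearly optimal. All implied constants in this section are absolute.

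### 3.1 An Automatic Margin

The inequalities (2) may be arbitrarily tight for all pairs of distinct points. However, the distance from a point to itself is zero, and Property 2.2 transfers part of this slack to an average over the class.

**Lemma 3.1.** *Let $y$ be $t$-separated by $M$. Put $\gamma=1/(d+2)$ and $t'=t+K(d+2)^2t$. One can discard at most $t'$ points, and give each class $A$ that keeps a point a function*
$$g_A(x)=\rho^2(x,\mu_A)+s_A,\qquad \mu_A\in\mathbb R^d,\ s_A\ge0,$$
*so that for every kept $x\in A$ and every other such class $B$,*
$$g_B(x)>0\quad\text{and}\quad g_A(x)\le(1-\gamma)\,g_B(x). \tag{3}$$

*Proof.* Lift each point $a$ to $\hat a=(1,a,a^TMa)\in\mathbb R^{d+2}$. For each $x$ there is a linear functional $L_x$ with $L_x(\hat a)=\rho^2(x,a)$.

Discard every class of at most $(d+2)^2t$ points. From the lifts of any other class $A$, peel $T=(d+2)t+1$ layers $E_1,\dots,E_T$. This is possible because the first $T-1$ layers hold at most $(d+2)^2t$ points. Discard those $T-1$ layers. Finally discard the irregular points. At most $t'$ points have been discarded.

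Let $o_j$ be the average of the vectors in $E_j$. These averages lie in an affine space of dimension $d+1$. Consider the convex hulls obtained from $o_1,\dots,o_T$ by omitting at most $t$ indices. Any $d+2$ of them share some $o_j$, since $T>(d+2)t$. By Helly's theorem, they all share a point $o$. Define $g_A(x)=L_x(o)$. Since $o$ is a convex combination of lifts, $g_A$ is a convex combination of functions $\rho^2(\cdot,a)$, and so it has the stated form.

Let $x$ be kept. All but at most $t$ layers $E_j$ contain no point that violates (2) for $x$. Fix such a layer. If $x\notin A$, then $L_x(o_j)\ge c_x$. If $x\in A$, the function $\phi(a)=c_x-\rho^2(x,a)$ is linear in $\hat a$ and nonnegative on $E_j$. Writing $\hat x=\sum_{\hat a\in E_j}\beta_a\hat a$ with $|\beta_a|\le1$, we obtain
$$c_x=\phi(x)=\sum_a\beta_a\phi(a)\le\sum_a\phi(a)\le(d+2)\big(c_x-L_x(o_j)\big).$$
Thus $L_x(o_j)\le(1-\gamma)c_x$.

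The point $o$ lies in the convex hull of these $o_j$. Hence $g_A(x)\ge c_x$ for kept $x\notin A$, and $g_A(x)\le(1-\gamma)c_x$ for kept $x\in A$. This gives (3). □

### 3.2 A List Independent of the Sample Size

The differences $g_B-g_A$ are affine. We cannot simply round them all to one precision, because two classes may be very close compared with the diameter of $X$. We therefore round each difference only near its own scale. Put
$$q=4K(d+2),\qquad N_0=q^{32K(d+1)}=e^{O(dK\log dK)}.$$

**Theorem 3.2.** *For every finite $X\subset\mathbb R^d$ and every integer $t\ge0$, there is a list of at most $N_0$ labelings such that each $t$-separated labeling with $K$ labels differs from some member of the list on at most $K^2(d+2)^3t$ points.*

*Proof.* Given a $t$-separated labeling, apply Lemma 3.1. We construct a code with at most $N_0$ possible values, from which a decoder that knows only $X$, $K$ and $t$ recovers most labels. If at most one class keeps a point, a constant labeling suffices. Assume that at least two do.

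*A tree of scales.* Put $p_A=(M^{1/2}\mu_A,\sqrt{s_A})$, so that $\sqrt{g_A(x)}$ is the Euclidean distance from $(M^{1/2}x,0)$ to $p_A$. Let $\delta_{AB}=\|p_A-p_B\|$. For kept $x\in A$ and $B\ne A$, (3) and the triangle inequality give
$$0<\frac\gamma2\sqrt{g_B(x)}\le\delta_{AB}\le2\sqrt{g_B(x)}. \tag{4}$$

Take a minimum spanning tree of the classes for the lengths $\delta_{AB}$. We split it recursively into *groups*, beginning with the group of all classes. For a group $G$ of at least two classes, let $\Delta=\Delta(G)=\max_{A,B\in G}\delta_{AB}$. Delete the tree edges in $G$ that are longer than $\Delta/(qK)$. The resulting components are the children of $G$.

Each child has diameter at most $\Delta/q$. In particular there are at least two children, so at most $K-1$ groups are split. In a minimum spanning tree, no edge on the path from $A$ to $B$ is longer than $\delta_{AB}$. Therefore
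$$\delta_{AB}>\Delta/(qK)\quad\text{if $A$ and $B$ lie in different children.} \tag{5}$$

*Affine functions at one scale.* For $A,B\in G$, define
$$h_{AB}=\frac{\gamma\,(g_B-g_A)}{4\Delta^2}.$$
Let $x$ be a kept point whose class is in $G$. By (3) and (4), $\sqrt{g_C(x)}\le2\Delta/\gamma$ for every $C\in G$. Since $|\sqrt{g_A}-\sqrt{g_B}|\le\delta_{AB}$, we have
$$|h_{AB}(x)|\le\delta_{AB}/\Delta\le1. \tag{6}$$
If $x\in A$ and $B$ lies in another child, then (3), (4) and (5) give
$$h_{AB}(x)\ge\frac{\gamma^2g_B(x)}{4\Delta^2}\ge\frac{\gamma^2\delta_{AB}^2}{16\Delta^2}>q^{-4}. \tag{7}$$

Call a tree edge $AB$ in $G$ *active in $G$* if $\delta_{AB}>q^{-5}\Delta(G)$. The groups containing a given edge form a chain, along which $\Delta$ drops by a factor of at least $q$ at each step. Activity requires $\delta_{AB}\le\Delta(G)<q^5\delta_{AB}$. Hence each edge is active in at most five groups. These are consecutive and end with the group in which the edge is deleted.

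*The code and the decoder.* The first part of the code specifies the labels in use, the tree, and for each edge the first and last depths at which it is active. This determines all groups and active edges. There are at most $2^K\cdot K^K\cdot K^{2K}\le K^{4K}$ possibilities, including the constant cases.

The decoder works downward from the root. It gives each group $G$ a set $X_G\subset X$ in which every kept point has its class in $G$. At the root, $X_G=X$.

To split $G$, the decoder peels $t'$ layers from the vectors $(1,x)$, $x\in X_G$, or stops earlier if none remain. It gives the peeled points the label 1. Let $X_G^\circ$ be the remainder. If $X_G^\circ$ is nonempty, a further layer exists, and one of the first $t'+1$ layers consists entirely of kept points. Expanding in that layer and using (6), we find that $|h_{AB}|\le d+1$ throughout $X_G^\circ$.

The restrictions of affine functions to $X_G^\circ$ form a space of dimension at most $d+1$. In the supremum norm, its ball of radius $d+1$ has a $q^{-5}$-net of size at most
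$$\big(1+2(d+1)q^5\big)^{d+1}\le q^{6(d+1)}.$$
We fix such a net in advance for every subset of $X$. For each edge active in $G$, the code gives the index of a net element $\tilde h_{AB}$ within $q^{-5}$ of $h_{AB}$. For the other tree edges in $G$, the decoder takes $\tilde h_{AB}=0$. By (6), this too is within $q^{-5}$ of $h_{AB}$ at the kept points.

Set $\tilde h_{BA}=-\tilde h_{AB}$, and extend $\tilde h$ to all pairs in $G$ by summing along tree paths. Let $A_0$ be the first class of $G$. The decoder sends $x\in X_G^\circ$ to the child containing the first minimizer $B\in G$ of $\tilde h_{A_0B}(x)$. If $x\in A$ is kept and $B$ lies in another child, (7) gives
$$\tilde h_{A_0B}(x)-\tilde h_{A_0A}(x)=\tilde h_{AB}(x)>q^{-4}-Kq^{-5}>0.$$
So each kept point goes to the correct child. A point that reaches a group of one class receives the label of that class.

*Size and accuracy.* The code contains at most $5K$ net indices, so it has at most $K^{4K}q^{30K(d+1)}\le N_0$ values. A point is mislabeled only if it was discarded in Lemma 3.1 or peeled by the decoder. The number of such points is at most
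$$t'+(K-1)(d+1)t'\le K^2(d+2)^3t.\qquad\square$$

Taking $t=0$, and then using Property 2.1, we obtain the following corollary.

**Corollary 3.3.** *A set of $n$ points in $\mathbb R^d$ has at most $N_0$ labelings with $K$ labels that are $0$-separated. For each $\eta>0$, there is a list of at most $N_0$ labelings that approximates, up to $K^2(d+2)^3\sqrt\eta\,n$ errors, every labeling on which some metric attains empirical risk at most $\eta\,\ell(0)$.*

### 3.3 The Order of the Count

Lemma 3.1 turns a metric into a linear rule. The next lemma goes in the opposite direction for two classes, using spare noise coordinates to equalize the norms of the points. Weighted sums of $z_lz_l^T$ are also the standard candidates in ellipsoid fitting [Potechin *et al.*, 2023].

**Lemma 3.4.** *Let $m\le n$ and $\varepsilon\in(0,1]$ depend on $n$ so that $(n/m)\sqrt{(\log n)/m}=o(\varepsilon^2)$. Fix numbers $v_1,\dots,v_n$ with $\varepsilon\le|v_i|\le1$. Let $z_1,\dots,z_n$ be independent $\mathcal N(0,I_m/m)$ vectors, and put*
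$$H=\sum_l(1-v_l^2)z_lz_l^T\succeq0,\qquad c=2+\frac2m\sum_l(1-v_l^2).$$
*With probability $1-o(1)$, uniformly in the choice of the $v_i$, the quantity*
$$c-(v_i-v_j)^2-(z_i-z_j)^TH(z_i-z_j) \tag{8}$$
*is nonzero and has the sign of $v_iv_j$ for all $i\ne j$.*

*Proof.* Write $\lambda_l=1-v_l^2\in[0,1]$, $\Lambda=\sum_l\lambda_l$ and $s=\sqrt{(\log n)/m}=o(1)$. By Bernstein's inequality, with probability $1-O(1/n)$ we have $\|z_i\|^2=1+O(s)$ and $z_i^Tz_j=O(s)$ for all $i\ne j$. The terms $l=i,j$ then contribute $\lambda_i+\lambda_j+O(s)$ to the quadratic form in (8).

Given $z_i$ and $z_j$, the other terms sum to
$$\frac{\|z_i-z_j\|^2}{m}\sum_{l\ne i,j}\lambda_l\zeta_l^2,$$
where the $\zeta_l$ are independent standard normal variables. By Bernstein's inequality again, the last sum is $\Lambda+O(\sqrt{n\log n})$ except with probability $O(n^{-3})$. A union bound shows that, for all pairs,
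$$(z_i-z_j)^TH(z_i-z_j)=\lambda_i+\lambda_j+2\Lambda/m+O(sn/m).$$
Since $(v_i-v_j)^2+\lambda_i+\lambda_j=2-2v_iv_j$, the quantity (8) equals $2v_iv_j+o(\varepsilon^2)$. □

**Theorem 3.5.** *For $d\ge1$ and $K\ge2$:*

*(a) $\Omega(d\min\{K,d\})\le\log N(d,K)\le O(d\min\{K,d\}\log dK)$;*

*(b) $\log N(d,2)=\Theta(d\log 2d)$;*

*(c) if $K\ge d^3$, then $\log N(d,K)=\Theta(d^2\log K)$.*

*Proof.* By Corollary 3.3, all the upper bounds follow once we show that $N(d,K)\le(dK)^{O(d^2)}$. Fix $X$. For each fitted partition, fix a metric that fits it with $c=1$.

First, we reduce the number of points. For each partition and each pair $x,z$ in different classes, form the linear functional $v(u)=(x-z)^TMu/\rho(x,z)$. Then $v(x)-v(z)\ge1$. By the Cauchy–Schwarz inequality, $v(X)$ is covered by $K$ intervals of length less than 1.

Apply Property 2.2 to all these functionals together, obtaining a basis of at most $d$ of them. For each basis functional, cut each of its intervals into $d$ equal pieces. This divides $X$ into at most $(dK)^d$ cells. For $x,z$ in one cell, every functional in the collection satisfies $|v(x)-v(z)|<1$. So no fitted partition splits a cell. Keeping one point of each cell, we may assume that $|X|\le(dK)^d$.

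Next, we sort the partitions into types. Let $\gamma=1/(d+2)$. Given a partition, apply Property 2.2 to its within-class differences, obtaining a basis $w_1,\dots,w_m$. Its type consists of this basis and of the numbers $w_i^TMw_j\in(-1,1)$, each rounded down to a multiple of $\gamma/d^2$. The number of types is at most
$$(|X|^2+1)^d(2d^2/\gamma)^{d^2}=(dK)^{O(d^2)}.$$

Fix a partition $\Pi$ with metric $M$, and let $M'$ be the metric of another partition of the same type. Every within-class difference $w$ of $\Pi$ satisfies $|w^T(M-M')w|\le\gamma$. Hence two points with $\rho^2<1-\gamma$ under $M$ share a class in every partition of this type.

In each class of $\Pi$, take a maximal subset whose squared distances are all at least $1-\gamma$. It has at most $d+1$ points. Indeed, any $d+2$ of its points would have an affine dependence $\alpha\ne0$, and their squared distances lie in $[1-\gamma,1)$, so
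$$0=\sum_{i\ne j}\alpha_i\alpha_j\rho^2(x_i,x_j)\le-\|\alpha\|^2+\gamma(d+1)\|\alpha\|^2<0.$$
Let $Y$ be the union of these subsets, so that $|Y|\le(d+1)K$. By maximality, a partition of this type is determined by its restriction to $Y$. That restriction is determined by which of at most $|Y|^2$ affine inequalities in $M'$ hold. There are $p=d(d+1)/2$ unknowns, so Sauer's lemma allows at most $(|Y|^2+1)^p$ patterns. This proves the upper bounds.

For the lower bounds, two points already give $N(d,K)\ge2$. We may therefore take $d$ large in (a) and (b), and $K\ge64$ in (c).

(a) Let $k=\min\{K-1,\lfloor d/512\rfloor\}$. Draw $n=\lfloor e^{c_0d}\rfloor$ independent points $u_i\sim\mathcal N(0,I_d/d)$, where $c_0>0$ is small. Fix a set $B$ of $k$ indices. We have
$$\Pr(\chi_k^2>d/128)\le2^{k/2}e^{-d/512}\le e^{-d/1024}.$$
By this bound, concentration of the norms and a union bound, with probability at least $1/2$ every $i$ satisfies
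$$\tfrac34\le\|u_i\|^2\le2,\qquad\sum_{b\in B\setminus\{i\}}(u_b^Tu_i)^2\le\tfrac1{64}.$$
Take $M=\sum_{b\in B}u_bu_b^T$. Pairs outside $B$ have $\rho\le1/4$, and pairs that meet $B$ have $\rho\ge3/4-1/8$. So the partition into the singletons of $B$ and one remaining class is fitted. By averaging, some point set has at least $\frac12\binom nk=e^{\Omega(dk)}$ fitted partitions.

(b) Let $J=\lfloor d/4\rfloor$ and $m=d-2J$, and let $L$ be the largest power of two not exceeding $d^{1/7}$. For $1\le j\le J$ and $1\le l\le L$, put
$$x_{jl}=(e_j,\ l\,e_j,\ z_{jl})\in\mathbb R^J\times\mathbb R^J\times\mathbb R^m,$$
with independent $z_{jl}\sim\mathcal N(0,I_m/m)$. For each $\theta\in\{1,\dots,L\}^J$, a linear function $v$ of the first $2J$ coordinates takes the value $(l-\theta_j+\frac12)/L$ at $x_{jl}$. Its signs define a partition. Distinct $\theta$ give distinct partitions, because every $x_{jL}$ is positive.

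Lemma 3.4 applies with $n=JL$ and $\varepsilon=1/(2L)$, since $L^3\sqrt{(\log d)/d}\to0$. Thus each of these partitions is fitted with probability $1-o(1)$. By averaging, some point set has at least $\frac34L^J=e^{\Omega(d\log d)}$ fitted partitions.

(c) Let $u_1,\dots,u_p$ be the vectors $e_i$ and $(e_i+e_j)/\sqrt2$, $i<j$. The map $M\mapsto(u_s^TMu_s)_{s\le p}$ is a linear isomorphism from the symmetric matrices to $\mathbb R^p$, and it sends $I$ to $(1,\dots,1)$. For some $\tau>0$, every vector in $[1,1+\tau]^p$ therefore comes from a matrix $M\succeq I/2$.

Let $L=\lfloor K/(2p)\rfloor$, and choose distinct $\theta_1,\dots,\theta_L\in(1,1+\tau)$. Form $pL$ pairs of points with differences $u_s/\sqrt{\theta_l}$, and place different pairs at Euclidean distance at least 2. With $c=1$, a pair forms one class if $u_s^TMu_s<\theta_l$, and two classes otherwise. This gives $(L+1)^p$ fitted partitions with at most $K$ classes. Finally, $L+1\ge K/(2d^2)\ge K^{1/6}$. □

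## 4 Existence of the Best Metric

In this section, we study when the risk has a minimizer on $\mathcal Q$. We first treat the expected risk in fixed dimension, and then the empirical risk in high dimension. Both rest on the following property.

**Property 4.1.** *Suppose that $\mathbb E\|x\|^2<\infty$. If no nonzero $(M,c)\in\mathcal Q$ has $rf\ge0$ almost surely, then the minimizers of $\mathcal R$ on $\mathcal Q$ form a nonempty compact set. The same holds for $\hat{\mathcal R}$, with "on all sample pairs" in place of "almost surely".*

*Proof.* By (1), the risk is finite and convex on the whole parameter space, and hence continuous. The part of $\mathcal Q$ on which it is at most $\ell(0)$ is closed, convex and contains the origin. If this set is bounded, the conclusion follows. Otherwise it contains a ray $\{s(M,c):s\ge0\}$. Then (1) gives $s\,\mathbb E\max(-rf,0)\le\ell(0)$ for every $s$, so $rf\ge0$ almost surely. The empirical case is identical. □

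### 4.1 The Expected Risk

**Theorem 4.2.** *Fix a marginal distribution $P(x)$ that has a finite second moment and is not concentrated on $K$ parallel hyperplanes. For all conditional distributions $P(y\mid x)$ on $K$ labels, with at most $N_0$ exceptions up to almost sure equality, the minimizers of $\mathcal R$ on $\mathcal Q$ form a nonempty compact set. In each exception, $y$ is a function of $x$.*

*Proof.* Consider an exception. By Property 4.1, some nonzero $(M,c)\in\mathcal Q$ has $rf\ge0$ almost surely. Let $S_k$ be the support of the measure $P(x\in\cdot\,,y=k)$. The union of these sets is the support $S$ of $P(x)$. By continuity, $\rho^2\le c$ on $S_k\times S_k$, and $\rho^2\ge c$ on $S_k\times S_l$ for $k\ne l$.

If $c=0$, then $M\ne0$ and each $S_k$ lies in a translate of $\ker M$, contrary to the hypothesis. Hence $c>0$ and the $S_k$ are disjoint. They define a labeling of $S$ that equals $y$ almost surely and is $0$-separated on every finite subset. Any $N_0+1$ distinct labelings of $S$ remain distinct on some finite subset, so Corollary 3.3 bounds the number of exceptions by $N_0$. □

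Thus the boundedness assumption of [Bian and Tao, 2011] holds outside a finite set of labelings determined by $P(x)$. Logistic regression behaves differently: when $P(x)$ has a density, a continuum of halfspace labelings have no minimizer.

### 4.2 The Empirical Risk

We now take $y\in\{-1,1\}$ and let the dimension grow.

**Assumption 4.3.** *After an invertible affine change of coordinates, $x=(\xi,z)$, where $z\sim\mathcal N(0,I_{d-k})$ is independent of $(\xi,y)$. The integer $k\ge0$ and the law of $(\xi,y)\in\mathbb R^k\times\{-1,1\}$ are fixed, and $\mathbb E\|\xi\|^5<\infty$. The classes overlap: with $\omega=y(1,\xi)$, we have $\Pr(b^T\omega<0)>0$ for every nonzero $b\in\mathbb R^{k+1}$.*

This covers logistic and probit labels with Gaussian instances, and two Gaussian classes with a common covariance, in each case at a fixed signal strength. The covariance may be any nonsingular matrix. Write $u_+=\max(u,0)$, let $Z$ be an independent standard normal variable, and define
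$$\varphi(b)=\mathbb E\,(Z-b^T\omega)_+^2,\qquad\kappa^\star=\min_b\varphi(b).$$
The function $\varphi$ is finite and convex, and by overlap it tends to infinity along every ray. Its sublevel sets are therefore bounded, and $0<\kappa^\star\le\varphi(0)=1/2$.

**Theorem 4.4.** *Draw $n$ independent instances under Assumption 4.3, and let $n\to\infty$ with $d/n\to\kappa\in(0,\infty)$. The following statements hold with probability tending to one.*

*(a) If $\kappa>\kappa^\star$, some $(M,c)\in\mathcal Q$ has $rf>0$ on all pairs. In particular, the empirical log loss has infimum zero and no minimizer.*

*(b) If $\kappa<\kappa^\star$, the labeling is not $0$-separated, and the minimizers of $\hat{\mathcal R}$ on $\mathcal Q$ form a nonempty compact set.*

*Proof.* As in [Candès and Sur, 2020], we use Theorem I of [Amelunxen *et al.*, 2014], in the following form. Let $\mathcal C\subset\mathbb R^n$ be a closed convex cone, and let $D(\mathcal C)=\mathbb E\,\mathrm{dist}^2(\zeta,\mathcal C)$ for $\zeta\sim\mathcal N(0,I_n)$. Let $V$ be a uniformly random subspace of a given dimension, let $\eta\in(0,1)$, and put $a_\eta=\sqrt{8\log(4/\eta)}$. Then the probability that $V\cap\mathcal C\ne\{0\}$ is

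- at least $1-\eta$ if $\dim V\ge D(\mathcal C)+a_\eta\sqrt n$;
- at most $\eta$ if $\dim V\le D(\mathcal C)-a_\eta\sqrt n$.

(a) Choose $\kappa_1$ with $\kappa^\star<\kappa_1<\min\{\kappa,1\}$, and $\kappa_2$ with $0<\kappa_2<\min\{\kappa-\kappa_1,1\}$. Select disjoint blocks $z'$ and $z''$ of noise coordinates, of sizes $\lfloor\kappa_1n\rfloor$ and $m=\lfloor\kappa_2n\rfloor$. We use the first block to find a linear rule and the second to turn it into a metric.

Let $b$ minimize $\varphi$, and choose $\varepsilon_0>0$ with $\kappa_0:=\mathbb E(Z+\varepsilon_0-b^T\omega)_+^2<\kappa_1$. Put $a_i=b^T\omega_i$ and $R=n^{1/5}$. By the moment condition, $\max_i|a_i|+\varepsilon_0\le R$ with probability tending to one. Consider the box $\mathcal B=\prod_i[\varepsilon_0-a_i,R]$. By the law of large numbers,
$$\mathbb E_\zeta\,\mathrm{dist}^2(\zeta,\mathcal B)=(\kappa_0+o_p(1))\,n.$$

The vectors $(y_iw^Tz_i')_{i\le n}$, as $w$ varies, form a uniformly random subspace $V$ of dimension $\lfloor\kappa_1n\rfloor$, independent of $\mathcal B$. We claim that $V$ meets $\mathcal B$ with probability tending to one. This is clear if $0\in\mathcal B$. Otherwise $\mathcal B$ generates a closed convex cone $\mathcal C$ with $D(\mathcal C)\le(\kappa_0+o_p(1))n$. With probability tending to one, $V$ contains a nonzero vector of $\mathcal C$, and a positive multiple of that vector lies in $\mathcal B$.

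For a corresponding $w$, the affine function $v(x)=\big(b^T(1,\xi)+w^Tz'\big)/(2R)$ satisfies
$$\frac{\varepsilon_0}{2R}\le y_iv(x_i)\le1\quad\text{for all }i.$$
It does not depend on the block $z''$. Condition on everything else, and apply Lemma 3.4 to the numbers $v(x_i)$ and the vectors $z_i''/\sqrt m$. Its hypothesis holds because $\sqrt{(\log n)/n}=o(n^{-2/5})$. The expression (8) is the decision function of some $(M,c)\in\mathcal Q$, and it has the sign $y_iy_j$. Scaling $(M,c)$ to infinity sends the log loss, which is strictly positive, to zero.

(b) We first show that, with probability tending to one,
$$\text{no nonzero affine function $v$ has $y_iv(x_i)\ge0$ for all $i$.} \tag{9}$$
Let $W$ have rows $\omega_i^T$, and put $\varphi_n(b)=\frac1n\sum_i(\zeta_i-b^T\omega_i)_+^2$. Almost surely, $\varphi_n\to\varphi$ on a countable dense set, and hence uniformly on compact sets [Rockafellar, 1970, Theorem 10.8]. On a large fixed sphere, therefore, $\varphi_n>\varphi_n(0)$ for all large $n$. This has two consequences. By convexity, $\min\varphi_n\to\kappa^\star$. Also, $Wb\ge0$ implies $b=0$, since otherwise $\varphi_n$ would not increase along the ray through $b$.

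The polyhedral cone $\mathcal C=\mathbb R_+^n+\mathrm{range}(W)$ satisfies $\mathrm{dist}^2(-\zeta,\mathcal C)=n\min\varphi_n$. By Fatou's lemma, $\liminf D(\mathcal C)/n\ge\kappa^\star$ almost surely. Let $\Gamma$ have rows $y_iz_i^T$. For large $n$ it is almost surely injective, and its range is a uniformly random subspace of dimension $d-k$, independent of $\mathcal C$. With probability tending to one, this range meets $\mathcal C$ only at the origin. If $Wb+\Gamma w\ge0$, then $\Gamma w\in\mathcal C$, so $w=0$ and then $b=0$. This proves (9).

By (9), both classes occur and the sample spans $\mathbb R^d$ affinely. Suppose that $M$ either $0$-separates the sample or belongs to some $(M,c)\in\mathcal Q$ with $rf\ge0$ on all pairs. For a positive instance $u$ and a negative instance $u'$, the affine function $v(x)=\rho^2(x,u')-\rho^2(x,u)$ has $y_iv(x_i)\ge0$ for all $i$. It therefore vanishes identically, which gives $M(u-u')=0$. These differences span $\mathbb R^d$, so $M=0$. In the first case this contradicts (2). In the second it forces $c=0$, and Property 4.1 applies. □

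For balanced labels independent of $x$, we have $\kappa^\star=1/2$, so a metric stores two points per dimension, as in Cover's theorem. For logistic labels with Gaussian instances, $\kappa^\star$ is the curve of Candès and Sur.

## 5 Example Algorithms

We give two algorithms for a known finite set $X$ whose partition into at most $K$ classes is unknown. Each maintains the set $\mathcal H$ of candidate partitions that agree with the side information received so far. The first is the halving algorithm [Littlestone, 1988]. The second follows the method of specifying sets [Hegedűs, 1995].

### 5.1 The Online Example

Pairs from $X$ arrive in an arbitrary order. The learner predicts $r$ for each pair and is then told the answer.

**Theorem 5.1.** *If the target partition is fitted, majority vote over the consistent fitted partitions makes $O(d\min\{K,d\}\log dK)$ mistakes in total. For $K=2$, there are sets $X$ on which every learner makes $\Omega(d\log d)$ expected mistakes for some fitted target and some order of pairs.*

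*Proof.* Each mistake removes at least half of $\mathcal H$, so Theorem 3.5 gives the upper bound.

For the lower bound, we may take $d$ large. Use the point set from the proof of Theorem 3.5(b), and draw $\theta$ uniformly. Carry out a binary search for each $\theta_j$ with the pairs $(x_{jl},x_{jL})$. There are $D=J\log_2L$ rounds, and each answer is a fair coin given the past. Any learner therefore makes $D/2$ mistakes on average. At most a quarter of the $\theta$ are not fitted, and they contribute at most $D/4$ to this average. So some fitted target forces at least $D/4$ expected mistakes. □

### 5.2 The Query Example

Now the learner chooses the pairs and asks whether they share a class. For a nonempty $C\subset X$, consider the norm on the span of $C-C$ whose unit ball is the convex hull of $C-C$. Let $T(C)$ be a maximal subset of $C$ with pairwise distances at least $1/4$ in this norm. A volume comparison gives $|T(C)|\le9^d$.

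**Property 5.2.** *If a $0$-separated labeling is constant on $T(C)$, then it is constant on $C$.*

*Proof.* Let $\Delta$ be the $\rho$-diameter of $C$. If $\Delta=0$, the claim follows from (2). Otherwise, by maximality, every $z\in C$ has some $x\in T(C)$ with $\rho(x,z)<\Delta/4$. Hence $T(C)$ has $\rho$-diameter greater than $\Delta/2$, and so it contains a point $x'$ with $\rho(x,x')>\Delta/4$. Then $c_x\ge\rho^2(x,x')>\rho^2(x,z)$, and (2) shows that $z$ has the label of $x$. □

Algorithm 1 Exact recovery from same-class queries

```
Input: The set X and the bound K
Output: The target partition
Let H be the set of 0-separated partitions with at most K classes
Repeat
  If some pair shares a class in a fraction of H in [1/3, 2/3]
    - Query that pair
  Else join the pairs whose fraction exceeds 2/3 into blocks
    If there are more than K blocks
      - Query all pairs among K+1 points from different blocks
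    Else
      - Pick a representative in T(C) for each block C
      - Query it against the rest of T(C) and the other representatives
      - If every answer agrees with the blocks, return the blocks
  Remove from H every partition that contradicts an answer
```

**Theorem 5.3.** *If the target is $0$-separated, Algorithm 1 recovers it with*
$$O\big((9^d+K)\,dK^2\log dK\big)$$
*queries, whatever the size of $X$. Even for $K=2$ and fitted targets, every deterministic algorithm needs $e^{\Omega(d)}$ queries on some $X$ when $d$ is large.*

*Proof.* The blocks are well defined. If $(x,x')$ and $(x',x'')$ both have fractions above $2/3$, then $(x,x'')$ has a fraction above $1/3$, and hence above $2/3$. A returned partition is correct by Property 5.2.

If there are more than $K$ blocks, two of the $K+1$ chosen points share a class, so some answer disagrees with the blocks. Thus every round that does not return removes at least a third of $\mathcal H$. The target is never removed. By Corollary 3.3 there are $O(\log N_0)$ rounds, each with at most $K9^d+K^2$ queries.

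For the lower bound, take $k=1$ in the proof of Theorem 3.5(a). This gives a set with $e^{\Omega(d)}$ points, each of which can be split off as a fitted singleton. The partition with one class is also fitted. When every answer is "same class", an algorithm cannot stop until it has queried each of these points. □

## 6 Conclusion

In this paper, we have shown that the number of partitions into at most $K$ classes that Mahalanobis metrics can fit on a subset of $\mathbb R^d$ is bounded independently of the size of the subset. Its logarithm is $d\min\{K,d\}$ up to a logarithmic factor. This leaves only finitely many exceptions to the boundedness assumption for a given nondegenerate marginal with finite second moment, and it bounds the side information needed to learn an exactly fitted partition. Under a two-class Gaussian noise model, the empirical minimizer of the log loss ceases to exist at the threshold of linear separability.

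Three questions remain open: the logarithmic factor for intermediate $K$, the sharp threshold for three or more classes, and whether the bounds of Section 5 can be attained in polynomial time.

## References

[Agarwal *et al.*, 2008] P. K. Agarwal, S. Har-Peled, and H. Yu. Robust shape fitting via peeling and grating coresets. *Discrete Comput. Geom.*, 39, 2008.

[Alon *et al.*, 2024] N. Alon, D. Avdiukhin, D. Elboim, O. Fischer, and G. Yaroslavtsev. Optimal sample complexity of contrastive learning. In *ICLR*, 2024.

[Amelunxen *et al.*, 2014] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp. Living on the edge: Phase transitions in convex programs with random data. *Information and Inference*, 3(3), 2014.

[Ashtiani *et al.*, 2016] H. Ashtiani, S. Kushagra, and S. Ben-David. Clustering with same-cluster queries. In *NIPS*, 2016.

[Awerbuch and Kleinberg, 2004] B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches. In *STOC*, 2004.

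[Balcan *et al.*, 2008] M.-F. Balcan, A. Blum, and S. Vempala. A discriminative framework for clustering via similarity functions. In *STOC*, 2008.

[Bian and Tao, 2011] W. Bian and D. Tao. Learning a distance metric by empirical loss minimization. In *IJCAI*, 2011.

[Bressan *et al.*, 2020] M. Bressan, N. Cesa-Bianchi, S. Lattanzi, and A. Paudice. Exact recovery of mangled clusters with same-cluster queries. In *NeurIPS*, 2020.

[Bressan *et al.*, 2021] M. Bressan, N. Cesa-Bianchi, S. Lattanzi, and A. Paudice. On margin-based cluster recovery with oracle queries. In *NeurIPS*, 2021.

[Candès and Sur, 2020] E. J. Candès and P. Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.*, 48(1), 2020.

[Cao *et al.*, 2016] Q. Cao, Z.-C. Guo, and Y. Ying. Generalization bounds for metric and similarity learning. *Machine Learning*, 102, 2016.

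[Cover, 1965] T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers*, 14(3), 1965.

[de la Cerda *et al.*, 2026] S. de la Cerda, A. Potechin, M. Tulsiani, and J. Xu. Sharp phase transition for ellipsoid fitting. arXiv:2608.12415, 2026.

[Hegedűs, 1995] T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. In *COLT*, 1995.

[Littlestone, 1988] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

[Misiakiewicz and Wen, 2026] T. Misiakiewicz and G. G. Wen. The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184, 2026.

[Potechin *et al.*, 2023] A. Potechin, P. Turner, P. Venkat, and A. S. Wein. Near-optimal fitting of ellipsoids to random points. In *COLT*, 2023.

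[Rockafellar, 1970] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[Verma and Branson, 2015] N. Verma and K. Branson. Sample complexity of learning Mahalanobis distance metrics. In *NIPS*, 2015.

[Weinberger *et al.*, 2006] K. Q. Weinberger, J. Blitzer, and L. K. Saul. Distance metric learning for large margin nearest neighbor classification. In *NIPS*, 2006.

[Xing *et al.*, 2002] E. P. Xing, A. Y. Ng, M. I. Jordan, and S. Russell. Distance metric learning, with application to clustering with side-information. In *NIPS*, 2002.
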